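\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Qc}{\mathcal Q}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Tc}{\mathcal T}
\newcommand{\HH}{\mathcal H}
\newcommand{\ls}{\lambda_{\mathrm{sym}}}
\newcommand{\la}{\lambda_{\mathrm{lab}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
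\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{The spectral gap of Langevin exploration for the\\ semi-discrete Wasserstein energy on a cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $d\ge2$ and let $\nu$ be a probability measure on $[0,1]^d$ with a positive Lipschitz density. We study the Langevin diffusion at temperature $\theta$, reflected at the boundary of the cube, for the nonconvex and nonsmooth potential
\[
 H(X)=\frac N2W_2^2\Big(\nu,\frac1N\sum_{i=1}^N\delta_{x_i}\Big).
\]
For the uniform target, large $N$, and every $\theta\ge N^{-2/d}(\log N)^{40(d+2)}$, we prove that the spectral gap on permutation-invariant observables lies between $1+c\theta$ and $1+C\theta$, with $c,C$ independent of $N$. The gap on all observables has order $\theta$. Both conclusions hold for nonuniform targets if in addition $\theta\le N^{-1/d}$. At the lowest of these temperatures, the diffusion mixes in polynomial time from every initial configuration, and its mean equilibrium energy is within a power of $\log N$ of the minimum.

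The temperature threshold is sharp up to the logarithm: for the uniform target, the permutation-invariant gap tends to zero whenever $\theta=o(N^{-2/d})$. The main step in the proof bounds the negative part of $D^2H$, evaluated on the gradient of a symmetric function, by the second derivatives of that function.

\medskip
\noindent\textbf{Keywords.} Semi-discrete optimal transport; Laguerre cells; Langevin diffusion; Poincar\'e inequality; Monge--Amp\`ere equation.
\end{abstract}

\section{Introduction}

A standard way to replace a density by $N$ points of equal weight is to minimize the quadratic Wasserstein distance between the two. This is how optimal transport is used in stippling and blue-noise sampling \cite{dG}. The energy is nonconvex. It can have critical points with energy of order one, although its minimum has order $N^{-2/d}$ \cite{MSS}. Gu, Guo and Zhang \cite{GGZ} proposed to explore this landscape by Langevin dynamics, and proved geometric ergodicity of the Euler chain for each fixed $N$, with an unspecified rate.

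The usefulness of Langevin exploration depends on its rate when $N$ is large and the temperature is low enough for the samples to be nearly optimal. In that regime the bounded-perturbation principle gives only an exponentially small spectral gap. We determine the gap of the diffusion for equal masses on a cube. Down to a temperature within logarithmic factors of the minimal energy, the unlabeled point cloud relaxes at asymptotically the rate of an Ornstein--Uhlenbeck process. Below that scale, for the uniform target, relaxation slows down.

\subsection{Problem formulation}

\begin{assumption}[Target measure]\label{a:1}
We have $d\ge2$ and $\Omega=[0,1]^d$. The probability measure $\nu$ on $\Omega$ has a density $\rho$ with $K^{-1}\le\rho\le K$ and $\Lambda:=\operatorname{Lip}(\rho)\le K$.
\end{assumption}

For $X=(x_1,\dots,x_N)$, put
\[
 \mu_X:=\frac1N\sum_{i=1}^N\delta_{x_i},\qquad E(X):=\frac12W_2^2(\nu,\mu_X),\qquad H:=NE.
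\]
We call $X$ collision free if its sites are distinct. In that case optimal transport assigns to $x_i$ a convex Laguerre cell $V_i$ of mass $1/N$, with barycenter $c_i$, and $\nabla_iH=x_i-c_i$. The diffusion is
\begin{equation}\label{e:sde}
 \mathrm dx_i=\bigl(c_i(X)-x_i\bigr)\dd t+\sqrt{2\theta}\dd W_i,\qquad i=1,\dots,N,
\end{equation}
with normal reflection on $\partial\Omega$. Apart from the reflection, this is the diffusion of \cite{GGZ} at constant temperature $\theta/N$, run $N$ times faster. A noiseless Euler step of length one is a Lloyd iteration.

The generator is $\Lc=\theta\Delta-\nabla H\cdot\nabla$ with Neumann conditions, and the reversible law is $\Pi(\mathrm dX)\propto e^{-H(X)/\theta}\dd X$ on $\Omega^N$. A function is \emph{symmetric} if it is invariant under permutations of the sites. With infima over nonconstant $f\in W^{1,2}(\Omega^N)$, define
\[
 \ls:=\inf_{f\text{ symmetric}}\frac{\theta\int|\nabla f|^2\dd\Pi}{\Var_\Pi f},
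 \qquad
 \la:=\inf_f\frac{\theta\int|\nabla f|^2\dd\Pi}{\Var_\Pi f}.
\]
The first gap governs every observable of $\mu_X$, including the energy. The second also sees the labels.

\begin{assumption}[Temperature]\label{a:2}
We have $\theta\ge N^{-2/d}(\log N)^{40(d+2)}$. In addition, either $\rho\equiv1$ or $\theta\le N^{-1/d}$.
\end{assumption}

\subsection{Relation to previous work and contributions}

\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.6em]
\item \emph{Semi-discrete energy.}
We use the facet formula for the Hessian in \cite{GGZ}, which builds on de Gournay, Kahn and Lebrat \cite{dGKL}. It reads $D^2H=I-\Qc$ with $\Qc\ge0$. In dimension one, $\Qc$ vanishes in each ordering chamber, so convexity gives $\ls\ge1$ at all temperatures. For $d\ge2$ the form $\Qc$ is unbounded. Our main new estimate, Proposition~\ref{p:facet}, shows that its integral along a symmetric gradient is nevertheless small compared with the Hessian term in Bochner's identity. We know of no earlier polynomial lower bound on either gap for $d\ge2$ at fixed or vanishing $\theta$.

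\item \emph{Gaps uniform in the number of particles.}
For mean-field systems with regular interactions, uniform Poincar\'e and logarithmic Sobolev inequalities are proved in \cite{GLWZ,Wang,CNZ}. The functional $W_2^2(\nu,\cdot)$ has the flat convexity used in \cite{Wang,CNZ}, but it does not have the required smoothness. Coulomb gases in the mean-field scaling, which corresponds to fixed $\theta$ here, are treated in \cite{BM,Ros,GLNW}. At temperatures on the scale of the interparticle interaction, Poincar\'e inequalities for symmetric observables were obtained by Chafa\"i \cite{Cha} and Suzuki \cite{Suz} for the Ginibre ensemble, and by Boursier and Lebl\'e \cite{BL} for the planar one-component plasma with $\beta\le2$. Those results concern the logarithmic pair interaction in the plane. Our interaction is not a sum over pairs, and the dimension is arbitrary. The value $1$ of the gap is suggested by the convexity of $\frac12W_2^2(\nu,\cdot)$ along generalized geodesics \cite{AGS}.

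\item \emph{Auxiliary methods.}
We use the integrated Bochner identity \cite{BGL} and Agmon's weighted estimates \cite{Agm}. The force balance in Section~\ref{s:3} is an analogue of the loop equations of Coulomb gases, and is likewise obtained by displacing the particles; see \cite{LS}. Comparison of a transport potential with a solution of Poisson's equation is familiar from random matching \cite{AST,GHO}. Section~\ref{s:5} uses an inequality of Bogoliubov type \cite{Mer}.
\end{enumerate}

\subsection{Main results}

\noindent\textbf{Relaxation above the scale $N^{-2/d}$.}

\begin{theorem}\label{t:main}
There are $c,C,N_0>0$, depending only on $d$ and $K$, such that under Assumptions~\ref{a:1} and~\ref{a:2}, for $N\ge N_0$,
\[
 1+c\theta\le\ls\le1+C\theta,\qquad c\theta\le\la\le C\theta.
\]
In particular, $\Var_\Pi f\le\theta\int|\nabla f|^2\dd\Pi$ for every symmetric $f\in W^{1,2}(\Omega^N)$.
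\end{theorem}

\begin{corollary}\label{c:main}
In the setting of Theorem~\ref{t:main}, suppose that $\theta\le1$. Then, for every Lipschitz $g:\Omega\to\R$,
\[
 \int E\dd\Pi\le C\theta,\qquad \Var_\Pi\Big(\int g\dd\mu_X\Big)\le\frac\theta N\operatorname{Lip}(g)^2.
\]
From every initial configuration, the total variation distance to equilibrium at time $t$ is at most $e^{CN/\theta-t}$ for $\mu_{X_t}$, and at most $e^{CN/\theta-c\theta t}$ for $X_t$.
\end{corollary}

At the lowest admissible temperature, up to powers of $\log N$, the mean energy is therefore $O(N^{-2/d})$, the variance is $O(N^{-1-2/d})$, and the unlabeled mixing time is $O(N^{1+2/d})$.

\medskip
\noindent\textbf{Slow relaxation below the scale $N^{-2/d}$.}

\begin{theorem}\label{t:slow}
Let $d\ge2$ and $\rho\equiv1$. There are $C,N_0$, depending only on $d$, such that for $N\ge N_0$ and $0<\theta\le N^{-2/d}$,
\[
 \ls\le C\bigl(\theta N^{2/d}+N^{-2/d}\bigr).
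\]
\end{theorem}

Thus, for the uniform target and $\theta=N^{-\alpha}$, the gap $\ls$ tends to $1$ if $0<\alpha<2/d$, and to $0$ if $\alpha>2/d$.

\begin{remark}
The results concern equal masses, constant temperature, and the reflected diffusion in continuous time. We do not estimate a discretization error or the time needed to reach an exact minimizer. The power of the logarithm is not optimized, and $N_0$ comes partly from compactness arguments.
\end{remark}

\subsection{Organization and notation}

Section~\ref{s:2} bounds $\Qc$ on sets of regular configurations. Section~\ref{s:3} constructs such a set and shows that functions concentrated outside it have large Dirichlet energy. Section~\ref{s:4} deduces that $1+c\theta$ is never a symmetric eigenvalue, and proves Theorem~\ref{t:main} by continuity from infinite temperature. Section~\ref{s:5} proves Theorem~\ref{t:slow}.

Unless indicated otherwise, constants depend only on $d$ and $K$, the integer $N$ is large, and $o(\cdot)$ refers to $N\to\infty$, uniformly in the admissible data.
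\begin{center}
\begin{tabular}{@{}ll@{}}
$h$, $L$ & $N^{-1/d}$ and $\log N$;\\
$F_{ij}$, $r_{ij}$ & the facet $V_i\cap V_j$ and the distance $|x_i-x_j|$;\\
$w=w(X)$ & the largest displacement $\max_i\max_{y\in V_i}|y-x_i|$;\\
$\|\cdot\|$ & the norm of $L^2(\Pi)$, with the Hilbert--Schmidt norm on matrices;\\
$k_s$ & the rescaled kernel $s^{-d}k(\cdot/s)$.
\end{tabular}
\end{center}

\section{Curvature of the energy along symmetric gradients}\label{s:2}

\subsection{The facet formula and Bochner's identity}

We take the following facts from \cite[Theorem~1.1 and Section~2]{GGZ}. The function $H-\frac12|X|^2$ is concave on $(\R^d)^N$. On collision-free configurations, $H$ is $C^2$ and $D^2H=I-\Qc$, where for $\Xi=(\xi_1,\dots,\xi_N)$,
\begin{equation}\label{e:facet}
 \Qc[\Xi]=N\min_{\Psi\in\R^N}\sum_{i<j}\int_{F_{ij}}\frac{\rho}{r_{ij}}(T_i-T_j)^2\dd\HH^{d-1},
 \qquad T_i(y):=\Psi_i+\xi_i\cdot(y-x_i).
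\end{equation}
In \cite{GGZ}, the sum is evaluated at the solution $\Psi$ of the linearized mass constraints. These constraints are the first-order conditions of the convex minimization in \eqref{e:facet}, so the two formulas agree.

The collision set has codimension $d\ge2$, and the derivative of the $BV$ function $\nabla H$ does not charge such a set. Hence $H\in W^{2,1}(\Omega^N)$. Since $|\nabla H|^2\le Nd$ on $\Omega^N$, the domain of $\Lc$ is that of the Neumann Laplacian, namely the $W^{2,2}$-closure of the cosine polynomials. The spectrum of $\Lc$ is discrete.

\begin{lemma}
For $g\in W^{1,2}(\Omega^N)$ and $f$ in the domain of $\Lc$,
\begin{align}
 \int g^2\tr\Qc\dd\Pi&\le CN\|g\|\bigl(\|g\|+\|\nabla g\|\bigr),\label{e:crude}\\
 \|\Lc f\|^2&=\theta^2\|D^2f\|^2+\theta\|\nabla f\|^2-\theta\int\Qc[\nabla f]\dd\Pi.\label{e:bochner}
\end{align}
\end{lemma}

\begin{proof}
We have $\tr\Qc=Nd-\Delta H$. The outward derivative of $H$ is nonnegative on $\partial\Omega^N$, because $c_i\in\Omega$. For smooth $g$, integration by parts therefore gives $-\int g^2\Delta H\dd\Pi\le2\int g\nabla g\cdot\nabla H\dd\Pi$. This proves \eqref{e:crude}, first for smooth $g$ and then by density.

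For a cosine polynomial $f$, write $\|\Lc f\|^2=-\theta\int\nabla f\cdot\nabla\Lc f\dd\Pi$, use $\nabla\Lc f=\Lc\nabla f-D^2H\nabla f$, and integrate by parts again. The boundary terms vanish on the flat faces. By \eqref{e:crude}, each term of \eqref{e:bochner} is continuous in the $W^{2,2}$ norm.
\end{proof}

\subsection{The estimate on regular configurations}

Let $0<\ell\le1$. A relatively open set $\Gc\subset\Omega^N$ is \emph{$(\ell,C_0)$-regular} if
\begin{enumerate}[label=\textup{(R\arabic*)},leftmargin=3.2em]
\item $w(X)\le\ell$ for every collision-free $X\in\Gc$;
\item $|H(X')-H(X)|\le C_0\theta$ whenever $X\in\Gc$ and $X'\in\Omega^N$ differ in at most two sites.
\end{enumerate}
A \emph{fiber} is a subset of $\Omega^N$ obtained by fixing all but one or two of the sites. By (R2), the density of $\Pi$ varies by a factor at most $e^{2C_0}$ on any fiber that meets $\Gc$. Hence, for nonnegative $F,F'$ and a fixed choice of free sites,
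\begin{equation}\label{e:transfer}
 \int F\le\int F'\ \text{ on almost every fiber}
 \quad\Longrightarrow\quad
 \int_\Gc F\dd\Pi\le e^{2C_0}\int F'\dd\Pi,
\end{equation}
where the integrals on the left use Lebesgue measure.

\begin{proposition}\label{p:facet}
If $\Gc$ is $(\ell,C_0)$-regular and $f\in W^{2,2}(\Omega^N)$ is symmetric, then
\[
 \int_\Gc\Qc[\nabla f]\dd\Pi\le Ce^{2C_0}N\ell^{d+2}\log(2+1/\ell)\,\|D^2f\|^2.
\]
\end{proposition}

\begin{proof}
By density, assume that $f$ is smooth. In \eqref{e:facet}, with $\Xi=\nabla f(X)$, we choose
\begin{equation}\label{e:choice}
 \Psi_i:=f(X)-\int_\Omega f\dd x_i.
\end{equation}
Then $T_i$ is the first-order Taylor polynomial at $x_i$ of
\[
 f_i(z):=f(x_1,\dots,x_{i-1},z,x_{i+1},\dots,x_N)-\int_\Omega f\dd x_i.
\]
Symmetry will force the polynomials of neighboring sites to be close.

\medskip\noindent\textit{Step 1: affine approximation.}
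Write $\langle\cdot\rangle_B$ for the mean over an axis-parallel cube $B\subset\Omega$. The maximal operator $\Mc g(x):=\sup_{B\ni x}\langle|g|\rangle_B$ is bounded on $L^2(\Omega)$. If $B$ has center $z_B$ and side $s\le2\ell$, put
\[
 \mathsf L_Bv(y):=\langle v\rangle_B+\langle\nabla v\rangle_B\cdot(y-z_B).
\]
For $x\in B$, Poincar\'e's inequality on the cubes $x+2^{-n}(B-x)$ gives
\[
 |v(x)-\langle v\rangle_B|\le Cs\sup_{x\in B'\subset B}\langle|\nabla v|\rangle_{B'}.
\]
Apply this to $v$, to $\nabla v$ on subcubes, and to $v$ minus its Taylor polynomial at $x$. For $|y-x|\le\ell$ we obtain
\begin{align}
 |\mathsf L_Bv(y)-v(x)|&\le C\ell\,\Mc(\nabla v)(x),\label{e:aff1}\\
 |\mathsf L_Bv(y)-v(x)-\nabla v(x)\cdot(y-x)|&\le C\ell s\,\Mc(D^2v)(x).\label{e:aff2}
\end{align}

\medskip\noindent\textit{Step 2: cancellation across a facet.}
Let $\Mc_i$ be $\Mc$ acting in the variable $x_i$, and set
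\[
 a_i:=\Mc_i(\nabla_i\nabla_if),\qquad
 b_{ij}:=\Mc_i\Big(\nabla_if-\int_\Omega\nabla_if\dd x_j\Big)\quad(i\ne j).
\]
Let $X\in\Gc$ be collision free and let $y\in F_{ij}$. By (R1), $r_{ij}\le2\ell$. Choose a cube $B\subset\Omega$ of side at most $r_{ij}$ containing $x_i$ and $x_j$. By \eqref{e:aff2},
\[
 |T_i(y)-\mathsf L_Bf_i(y)|\le C\ell r_{ij}a_i,
\]
and likewise for $j$.

Freeze the other sites and regard $f$ as a symmetric function $F(z,z')$ of sites $i$ and $j$. Put $\bar F(z):=\int_\Omega F(z,z')\dd z'$ and
\[
 \widetilde F(z,z'):=F(z,z')-\bar F(z)-\bar F(z').
\]
Then $\widetilde F$ is symmetric and $f_i-f_j=\widetilde F(\cdot,x_j)-\widetilde F(\cdot,x_i)$. Apply \eqref{e:aff1} at $x_i$ to the first term and at $x_j$ to the second:
\[
 |\mathsf L_B\widetilde F(\cdot,x_j)(y)-\widetilde F(x_i,x_j)|\le C\ell b_{ij},\qquad
 |\mathsf L_B\widetilde F(\cdot,x_i)(y)-\widetilde F(x_j,x_i)|\le C\ell b_{ji}.
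\]
The two values of $\widetilde F$ coincide. Therefore
\[
 |T_i-T_j|\le C\ell\bigl(r_{ij}(a_i+a_j)+b_{ij}+b_{ji}\bigr)\qquad\text{on }F_{ij}.
\]
Each $V_i$ is convex and lies in a ball of radius $\ell$, so $\sum_{j\ne i}\HH^{d-1}(F_{ij})\le C\ell^{d-1}$. Thus
\begin{equation}\label{e:pointwise}
 \Qc[\nabla f]\le CN\ell^{d+2}\sum_ia_i^2
 +CN\ell^{d+1}\sum_{i\ne j}\frac{\mathbf 1_{\{r_{ij}\le2\ell\}}}{r_{ij}}\,b_{ij}^2.
\end{equation}

\medskip\noindent\textit{Step 3: integration on fibers.}
For $b\in W^{1,2}(\Omega)$ and $x\in\Omega$,
\begin{equation}\label{e:hardy1}
 \int_{\Omega\cap B_{2\ell}(x)}\frac{b(z)^2}{|z-x|}\dd z\le C\ell\log(2+1/\ell)\,\|b\|_{W^{1,2}(\Omega)}^2.
\end{equation}
For $d\ge3$ this follows from Hardy's inequality. For $d=2$ and $p\ge4$, H\"older's inequality and $\|b\|_{L^{2p}}^2\le Cp\|b\|_{W^{1,2}}^2$ give the constant $Cp\,\ell^{1-2/p}$. Take $p=4+\log(1/\ell)$.

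The function $b_{ij}$ is Lipschitz in $x_j$, with $|\nabla_jb_{ij}|\le\Mc_i(\nabla_j\nabla_if)$. The maximal inequality in $x_i$ and Poincar\'e's inequality in $x_j$ yield
\[
 \iint\bigl(b_{ij}^2+|\nabla_jb_{ij}|^2\bigr)\dd x_i\dd x_j\le C\iint|\nabla_j\nabla_if|^2\dd x_i\dd x_j.
\]
Also $\int a_i^2\dd x_i\le C\int|\nabla_i\nabla_if|^2\dd x_i$. Use \eqref{e:hardy1} in the variable $x_j$, and apply \eqref{e:transfer} to each term of \eqref{e:pointwise}. Every block of $D^2f$ is used once, which proves the proposition.
\end{proof}

\section{Force balance and regular configurations}\label{s:3}

Under Assumptions~\ref{a:1} and~\ref{a:2}, define
\[
 \sigma:=\min\{1,\sqrt\theta\},\qquad M:=\sigma/h,\qquad r:=hM^{2/3},\qquad\ell:=hM^{3/(2(d+2))}.
\]
Then $M\ge L^{20(d+2)}$, $N\ell^{d+2}=\sigma^2M^{-1/2}$ and $\Lambda\theta\le Kh$. Consequently,
\begin{equation}\label{e:scales}
 \ell^2L\le N\ell^{d+2}L=o(\sigma^2),\qquad r^2L^6\le N\ell^{d+2},\qquad\Lambda\theta L^2=o(\ell).
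\end{equation}
This section proves the following statement.

\begin{proposition}\label{p:good}
There is a nonempty permutation-invariant Borel set $\Gc_0\subset\Omega^N$ such that
\begin{equation}\label{e:hardy}
 \int_{\Gc_0^c}g^2\dd\Pi\le Cr^2L\|\nabla g\|^2+\tfrac14\|g\|^2,\qquad g\in W^{1,2}(\Omega^N),
\end{equation}
and such that $\Gc:=\{X\in\Omega^N:\dist(X,\Gc_0)<rL^3\}$ is $(C\ell,C)$-regular.
\end{proposition}

\subsection{Transport potentials}

This subsection uses only Assumption~\ref{a:1}. Fix a collision-free $X\in\Omega^N$, with optimal Laguerre weights $\Phi_i$. Let $\Gamma$ be the group generated by reflections in the faces of $\Omega$. Extend $\rho$ and $\nu$ to $\R^d$ by reflection, and put
\[
 \mu:=\frac1N\sum_{i,\,R\in\Gamma}\delta_{Rx_i},\qquad
 \psi(y):=\max_{i,\,R\in\Gamma}\bigl(\Phi_i-\tfrac12|y-Rx_i|^2\bigr).
\]
These objects are $2\Z^d$-periodic. We normalize the weights so that $\psi$ has mean zero.

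For $x,y\in\Omega$ one has $|y-Rx|\ge|y-x|$. Hence the convex function $U:=\psi+\frac12|y|^2$ has gradient $Rx_i$ on the interior of $RV_i$. The plan $\gamma(\mathrm dx,\mathrm dy):=(\nabla U,\mathrm{id})_\#\nu$ has first marginal $\mu$ and monotone support. On this support $|x-y|\le w$, so $\mu(B_t(z))\le C(t+w)^d$.

Let $u$ be the periodic mean-zero solution of $-\Delta u=\mu-\nu$. Define the vector measure $J$ by $\langle J,v\rangle:=\int v(x)\cdot(x-y)\dd\gamma$. Taylor expansion of $\int(g(x)-g(y))\dd\gamma$, once at $y$ and once at $x$, gives
\begin{equation}\label{e:taylor}
 \mu-\nu=-\dv(\rho\nabla\psi)+D^2:\mathsf A_0=-\dv J+D^2:\mathsf A_1.
\end{equation}
Here $\mathsf A_0,\mathsf A_1$ are periodic matrix-valued measures carried by the transport segments, and $|\mathsf A_j|(B_t(z))\le Cw^2(t+w)^d$.

Fix a smooth radial function equal to $1$ on $B_1$ and to $0$ outside $B_2$. Let $P_s$ be the Fourier multiplier given by its value at $s\xi$, and let $\dot P_s:=P_s-P_{2s}$. On periodic distributions of mean zero, $P_s=0$ for $s\ge1$, and $P_s=\sum_{n\ge0}\dot P_{2^ns}$. We use Bernstein's inequality $\|\nabla\dot P_sF\|_\infty\le Cs^{-1}\|\dot P_sF\|_\infty$. The operator $\dot P_s\Delta^{-1}D^2$ has a Schwartz kernel at scale $s$, so
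\begin{equation}\label{e:A}
 \|\dot P_s\Delta^{-1}D^2:\mathsf A_j\|_\infty\le Cw^2(1+w/s)^d.
\end{equation}

\paragraph{Rescaling at the largest displacement.}
Choose $(x_0,y_0)\in\operatorname{supp}\gamma$ with $|x_0-y_0|=w$, and let $z_0$ be the midpoint. We use the argument behind the $L^\infty$ estimate of \cite{BJR}. If $(x,y)\in\operatorname{supp}\gamma$, monotonicity gives
\[
 (x-y)\cdot(y-y_0)\ge(x_0-y)\cdot(y-y_0)=w^2/4-|y-z_0|^2.
\]
Therefore
\begin{equation}\label{e:ball}
 |x-y|\ge w/4\quad\text{if }y\in B_{w/4}(z_0),\qquad\text{and so}\qquad w^{d+2}\le CE(X).
\end{equation}
Also $\osc\psi\ge\psi(x_0)-\psi(y_0)\ge w^2/2$.

Consider a sequence of targets and configurations with $\Lambda w\to0$. Translate $z_0$ to the origin, divide lengths by $w$, and divide masses by $\rho(z_0)w^d$. Along a subsequence, the rescaled convex potentials converge locally uniformly, up to constants, to a function $U_\infty$. Their gradients converge almost everywhere, and
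\begin{equation}\label{e:limit}
 |\nabla U_\infty(y)-y|\le1\ \text{ a.e.},\qquad|\nabla U_\infty(y)-y|\ge\tfrac14\ \text{ a.e. on }B_{1/4}.
\end{equation}
The rescaled plans converge vaguely to $(\nabla U_\infty,\mathrm{id})_\#\mathrm dy$. The first marginal $\mu_\infty$ of this limit is the Monge--Amp\`ere measure of the Legendre transform $U_\infty^*$.

We need two classical results. A convex Alexandrov solution of a Monge--Amp\`ere equation with continuous right-hand side is a viscosity solution \cite[Chapter~1]{Gut}. A convex viscosity solution of $\det D^2v=1$ on $\R^d$ is a quadratic polynomial; this is the J\"orgens--Calabi--Pogorelov theorem in the form of \cite[Theorem~1.1]{CL}.

\begin{lemma}\label{l:static}
There are $C$ and $\epsilon_0\in(0,1)$ such that
\begin{align}
 \osc\psi&\le C\bigl(\|P_su\|_\infty+s^2\log(2+1/s)\bigr)\qquad\text{for all }s\ge w,\label{e:osc}\\
 \epsilon_0w&\le\|\nabla P_{\epsilon_0w}u\|_\infty+\Lambda\log(2+1/w)\osc\psi.\label{e:w}
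\end{align}
\end{lemma}

\begin{proof}
\textit{Step 1: the oscillation.}
With a bar denoting the periodic mean, put
\begin{equation}\label{e:T}
 \Tc\psi:=\Delta^{-1}\dv(\rho\nabla\psi)=\rho\psi-\overline{\rho\psi}-\Delta^{-1}\dv(\psi\nabla\rho).
\end{equation}
We claim that $\|\psi\|_\infty\le C\|\Tc\psi\|_\infty$ for all periodic Lipschitz $\psi$ of mean zero. Otherwise there are admissible $\rho_n$ and functions $\psi_n$ with $\|\psi_n\|_\infty=1$ and $\Tc_n\psi_n\to0$ uniformly. The operator $\Delta^{-1}\dv$ is compact from $L^\infty$ to the continuous functions. By \eqref{e:T}, a subsequence of $(\rho_n,\psi_n)$ converges uniformly to some $(\rho,\psi)$. Passing to the limit in \eqref{e:T} shows that $\psi\in W^{1,2}$ and $\dv(\rho\nabla\psi)=0$. Thus $\psi=0$, a contradiction.

By \eqref{e:taylor} and \eqref{e:A},
\begin{equation}\label{e:Tu}
 \|\dot P_t(\Tc\psi-u)\|_\infty\le Cw^2,\qquad t\ge w.
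\end{equation}
Since $|\nabla\psi|\le w$, we also have $\|\dot P_t\Tc\psi\|_\infty\le Ctw$ for all $t$. Sum the first bound over $t=2^ns$, $n\ge0$, and the second over $t=2^{-n}s$, $n\ge1$. This gives \eqref{e:osc}.

\medskip\noindent\textit{Step 2: the displacement.}
Suppose that for every $n\ge2$, inequality \eqref{e:w} fails with $\epsilon_0=1/n$ for some target and configuration. Since $\osc\psi\ge w^2/2$, we have $\Lambda w\to0$, and we may rescale as above.

In rescaled variables, $P_{1/n}(\mu-\nu)$ is the divergence of a field bounded by $C/n$, and the measures have uniformly bounded mass on unit balls. Hence $\mu_\infty$ is Lebesgue measure and $U_\infty^*$ is quadratic. By \eqref{e:limit}, $\nabla U_\infty(y)=y+p$ for a constant vector $p$ with $|p|\ge1/4$.

On the other hand, \eqref{e:T} gives
\[
 \rho\nabla\psi=\nabla\Tc\psi+\nabla\Delta^{-1}\dv(\psi\nabla\rho)-\psi\nabla\rho.
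\]
For $A\ge1$ we have $P_{Aw}=P_{Aw}P_{w/n}$. Together with \eqref{e:Tu} and the failure of \eqref{e:w}, this yields
\[
 \|P_{Aw}(\rho\nabla\psi)\|_\infty
 \le C\|\nabla P_{w/n}u\|_\infty+\frac{Cw}A+C\Lambda\log(2+1/w)\osc\psi
 \le\frac{Cw}n+\frac{Cw}A.
\]
Evaluate at $z_0$, divide by $\rho(z_0)w$, and let $n\to\infty$. We get $|p|\le C/A$ for every $A\ge1$, a contradiction.
\end{proof}

\subsection{Approximate force balance}

The distribution $\Rc:=\theta\nabla\mu+J$ measures the imbalance between thermal pressure and the transport force. Set
\[
 \varepsilon_s:=\frac{\theta L^2}{\min\{r,s\}\sqrt{Ns^d}},\qquad
 \widetilde\mu_s(z):=s^{-d}\int\Big(1+\frac{|x-z|}s\Big)^{-d-1}\mu(\mathrm dx)\le C\Big(1+\frac ws\Big)^d.
\]

\begin{lemma}\label{l:balance}
There is a nonempty permutation-invariant Borel set $\Gc_0$ of collision-free configurations that satisfies \eqref{e:hardy} and has the following property. For $X\in\Gc_0$, every Schwartz function $k$, every $s\in[h,1]$ and every $z\in\R^d$,
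\begin{equation}\label{e:res}
 |k_s*\Rc(z)|\le C_k\,\varepsilon_s\sqrt{\widetilde\mu_s(z)}.
\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1: a countable family of displacements.}
Take $\chi\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one. For dyadic $s\in[h/2,1]$, $z\in s\Z^d\cap[0,2)^d$, $q\in\Z^d$ and a coordinate vector $e_a$, consider the fields
\[
 v(x)=\pm\chi\Big(\frac{x-z}s\Big)\cos\Big(\frac{\pi q\cdot(x-z)}{2s}\Big)e_a,
\]
and the same fields with sine in place of cosine. They are supported in $B:=z+(-s,s)^d$. Put $v^\sharp:=\sum_{R\in\Gamma}(DR)^{-1}v\circ R$. This field vanishes outside $\Gamma B$ and is tangent to the faces of $\Omega$. Moreover,
\[
 N\langle\Rc,v\rangle=\sum_i\bigl(v^\sharp(x_i)\cdot\nabla_iH-\theta\dv v^\sharp(x_i)\bigr).
\]
Let $n=n(X)\le N\mu(B)$ be the number of sites in $\Gamma B$. If $n=0$, then $\langle\Rc,v\rangle=0$. If $n\ge1$, write $\langle q\rangle:=1+|q|$ and set
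\[
 \alpha:=c\min\{r,s\}\langle q\rangle^{-d-1}n^{-1/2}.
\]
For small $c$,
\[
 |\alpha Dv^\sharp|\le\tfrac12n^{-1/2},\qquad\sum_i|\alpha v^\sharp(x_i)|^2\le r^2\langle q\rangle^{-2d-2}\le\theta.
\]
For $t\in[0,1]$, the map $x\mapsto x+t\alpha v^\sharp(x)$ is thus a diffeomorphism of $\Omega$ that fixes every point outside $\Gamma B$. Applying it to all sites gives a bijection $S_t$ of each level set of $n(X)$.

\medskip\noindent\textit{Step 2: exceptional events.}
Let $j_t(X):=e^{-(H(S_tX)-H(X))/\theta}\det DS_t(X)$, where the derivative is taken with $n$ fixed. Semiconcavity of $H$ and the preceding bounds give
\[
 \log j_t(X)\ge-t\alpha N\theta^{-1}\langle\Rc,v\rangle-Ct^2.
\]
Let $\mathcal B_v$ be the event on which $n\ge1$ and $-\alpha N\theta^{-1}\langle\Rc,v\rangle\ge L^2\langle q\rangle$. On this event, $j_t\ge1$ for all $t\in[0,1]$, and $j_1\ge e^{L^2\langle q\rangle/2}$. For smooth $g$,
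\[
 g(X)^2\le2g(S_1X)^2+2r^2\langle q\rangle^{-2d-2}\int_0^1\Big(\sum_i\mathbf 1_{\Gamma B}(x_i)|\nabla_ig|^2\Big)(S_tX)\dd t.
\]
Changing variables on each level set of $n$, we obtain
\[
 \int_{\mathcal B_v}g^2\dd\Pi\le2e^{-L^2\langle q\rangle/2}\|g\|^2
 +2r^2\langle q\rangle^{-2d-2}\int\sum_i\mathbf 1_{\Gamma B}(x_i)|\nabla_ig|^2\dd\Pi.
\]
Let $\Gc_0$ consist of the collision-free configurations outside all the events $\mathcal B_v$. There are $O(L)$ scales and $O(N)$ pairs $(s,z)$. At each scale the sets $\Gamma B$ have bounded overlap. Summation and density prove \eqref{e:hardy}. Taking $g=1$ gives $\Pi(\Gc_0)\ge3/4$.

\medskip\noindent\textit{Step 3: general test fields.}
On $\Gc_0$, each field of Step~1 satisfies
\[
 |\langle\Rc,v\rangle|\le C\langle q\rangle^{d+2}\varepsilon_s\sqrt{s^d\mu(B)}.
\]
By periodicity this holds for all $z\in s\Z^d$. A smooth field $\widetilde v$ agrees on $(-1,1)^d$ with a Fourier series of period $4$ whose coefficients are at most $C\langle q\rangle^{-2d-3}\|\widetilde v\|_{C^{2d+3}([-2,2]^d)}$. Hence
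\[
 \bigl|\bigl\langle\Rc,(\chi\widetilde v)((\cdot-z)/s)\bigr\rangle\bigr|
 \le C\varepsilon_s\sqrt{s^d\mu(B)}\,\|\widetilde v\|_{C^{2d+3}([-2,2]^d)}.
\]
Decompose a translate of $k_s$ using the partition of unity at a dyadic scale comparable to $s$. The rapid decay of $k$ and the Cauchy--Schwarz inequality give \eqref{e:res}.
\end{proof}

\begin{lemma}\label{l:linear}
For $X\in\Gc_0$ and $s\ge\max\{h,\epsilon_0w\}$,
\[
 \|\nabla P_su\|_\infty\le Cw^2/\sqrt\theta+o(\ell),\qquad\|P_su\|_\infty\le C(\theta+w^2L).
\]
\end{lemma}

\begin{proof}
Substituting $J=\Rc-\theta\nabla\mu$ into \eqref{e:taylor} gives
\[
 (1-\theta\Delta)u=-\theta(\rho-1)+\Delta^{-1}\dv\Rc-\Delta^{-1}D^2:\mathsf A_1.
\]
On functions with frequencies of order $1/t$, the operator $(1-\theta\Delta)^{-1}$ has $L^\infty$ norm at most $Ct^2/(t^2+\theta)$. For $s\le t\le1$, estimates \eqref{e:A} and \eqref{e:res} therefore yield
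\[
 \|\dot P_tu\|_\infty\le C\Big(\Lambda\theta t+n_t+\frac{t^2w^2}{t^2+\theta}\Big),\qquad
 n_t:=\frac{L^2\,t\min\{t,\sigma\}^2}{\min\{r,t\}\sqrt{Nt^d}}.
\]
Since $t/\sqrt{Nt^d}\le h$, we have $n_t\le L^2M^{-2/3}\sigma^2$. Considering $t\le r$ and $t\ge r$ separately, we also have $n_t/t\le L^2hM^{1/3}$ if $d=2$, and $n_t/t\le L^2h$ if $d\ge3$.

There are $O(L)$ scales $t=2^ns\le1$. Thus $\sum n_t=o(\theta)$ and $\sum n_t/t=o(\ell)$. Finally, $\sum t/(t^2+\theta)\le C/\sqrt\theta$. Summing and using \eqref{e:scales} proves both bounds.
\end{proof}

\subsection{Control of the displacement and proof of Proposition~\ref{p:good}}

\begin{lemma}\label{l:w}
For large $N$, every $X\in\Gc_0$ satisfies $w(X)\le\ell$.
\end{lemma}

\begin{proof}
Suppose that $w>\ell$ along a sequence of admissible data with $N\to\infty$. We may assume that $w^2/\theta\to\kappa\in[0,\infty]$. For $s\le1$ comparable to $\sigma$, note that
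\begin{equation}\label{e:small}
 s\varepsilon_s/\theta=O(L^2M^{-2/3})=o(L^{-1}).
\end{equation}

\medskip\noindent\textit{Case 1: $\kappa=0$.}
Lemma~\ref{l:linear} and \eqref{e:osc} give $\osc\psi\le C\theta L$. By \eqref{e:w} and \eqref{e:scales},
\[
 \epsilon_0w\le Cw^2/\sqrt\theta+o(\ell)+C\Lambda\theta L^2=o(w),
\]
which is impossible.

\medskip\noindent\textit{Case 2: $0<\kappa<\infty$.}
Here $w$ is comparable to $\sigma$, and $\Lambda w\to0$ by Assumption~\ref{a:2}. Rescale at the largest displacement. Estimates \eqref{e:res} and \eqref{e:small}, with $s=w/\sqrt d$, give $\nabla\mu_\infty+\kappa J_\infty=0$, where $J_\infty$ is defined from the limiting plan.

Since $|J_\infty|\le\mu_\infty$, the measure $\mu_\infty$ has a density in $BV_{\mathrm{loc}}$. It follows that $J_\infty=\mu_\infty\nabla\phi$, where $\phi:=\frac12|x|^2-U_\infty^*$ is $1$-Lipschitz. Hence $\mu_\infty e^{\kappa\phi}$ is a positive constant. After adding a constant to the potentials, we have
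\[
 \det D^2U_\infty^*=e^{-\kappa\phi}\quad\text{on }\R^d
\]
in the Alexandrov sense, and so in the viscosity sense.

Let $0<\delta<1/2$. At a global minimum of $\phi+\delta|x|^2$, a paraboloid with Hessian $(1+2\delta)I$ touches $U_\infty^*$ from above. At that point $e^{-\kappa\phi}\le(1+2\delta)^d$. Consequently,
\[
 \phi(x)+\delta|x|^2\ge-\frac d\kappa\log(1+2\delta)\qquad\text{for all }x.
\]
Letting $\delta\to0$ gives $\phi\ge0$. The same argument at a maximum of $\phi-\delta|x|^2$ gives $\phi\le0$. Thus $\nabla U_\infty(y)=y$, contrary to \eqref{e:limit}.

\medskip\noindent\textit{Case 3: $\kappa=\infty$.}
Now $\sigma=\sqrt\theta=o(w)$. We show that force balance spreads the sites in all directions at scale $\sigma$, and that this conflicts with monotonicity. Fix a small $\epsilon>0$ and put $t:=\epsilon\sigma$. Constants $c,C$ below do not depend on $\epsilon$, and limits are taken with $\epsilon$ fixed.

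Let $G$ be the standard Gaussian density and $m:=G_t*\mu$. Write $\mathbb E_z$ for expectation under the probability measure $G_t(z-x)\gamma(\mathrm dx,\mathrm dy)/m(z)$, and set
\[
 \bar x:=\mathbb E_zx,\qquad\bar y:=\mathbb E_zy,\qquad b:=\bar x-\bar y,\qquad
 \mathsf C:=\mathbb E_z[(x-\bar x)\cdot(y-\bar y)].
\]
Monotonicity gives $\mathsf C\ge0$. Differentiation in $z$ gives
\begin{equation}\label{e:gauss}
 \bar x-z=t^2\nabla\log m,\qquad t^2\dv b=\mathbb E_z|x-\bar x|^2-\mathsf C,\qquad
 \mathsf e:=G_t*\Rc=\theta\nabla m+mb.
\end{equation}
Use the weight $\omega(z):=w^{-d}\exp(-\sqrt{1+|z-z_0|^2/w^2})$. Every translate of $\omega$ has $\mu$-integral at most $C$. Hence $\int\omega(1+m+\widetilde\mu_t)\le C$. By \eqref{e:res} and \eqref{e:small}, $\int\omega|\mathsf e|=o(\sigma/L)$.

Jensen's inequality and $t\ge h$ give
\[
 t^2|\nabla\log m|^2\le4\log\mathbb E_ze^{|x-z|^2/(4t^2)}\le4\log(CN/m).
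\]
Where $m\ge N^{-4}$, we thus have $|\nabla\log m|\le C\sqrt L/t$. Where $m<N^{-4}$, the bound $|\mathsf e|\le m(\theta|\nabla\log m|+w)$ gives $|\mathsf e||\nabla\log m|\le CLN^{-3}$. Therefore $\int\omega|\mathsf e||\nabla\log m|\to0$. Since $|\nabla\omega|\le\omega/w$ and $|\Delta\omega|\le C\omega/w^2$, integration by parts yields
\begin{equation}\label{e:fisher}
 \int\omega m\dv b=-\int(\nabla\omega+\omega\nabla\log m)\cdot(\mathsf e-\theta\nabla m)
 =\theta\int\omega m|\nabla\log m|^2+o(1).
\end{equation}

Let $\mathbf P$ be the finite measure $\omega(z)G_t(z-x)\gamma(\mathrm dx,\mathrm dy)\dd z$. Its mass is at most $C$, and
\[
 \int|x-\bar x|^2\dd\mathbf P\le\int|x-z|^2\dd\mathbf P\le Ct^2.
\]
By \eqref{e:gauss} and \eqref{e:fisher}, we have $t^{-2}\int\mathsf C\dd\mathbf P+\theta\int|\nabla\log m|^2\dd\mathbf P\le C$. Thus
\begin{equation}\label{e:three}
 \int\mathsf C\dd\mathbf P\le Ct^2,\qquad\int|\bar x-z|^2\dd\mathbf P\le C\epsilon^2t^2,\qquad\int|b|\dd\mathbf P\le C\sigma.
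\end{equation}
For $(x,y)\in\operatorname{supp}\gamma$, average the inequality $(x-x')\cdot(y-y')\ge0$ in $(x',y')$ under $\mathbb E_z$. The result is $(x-\bar x)\cdot(y-\bar y)+\mathsf C\ge0$. This nonnegative function has integral $2\int\mathsf C\dd\mathbf P$. Hence
\begin{equation}\label{e:cov}
 \int|(x-\bar x)\cdot(y-\bar y)|\dd\mathbf P\le Ct^2.
\end{equation}

Consider the event
\[
 y\in B_{w/4}(z_0),\qquad\Big|x-z-2t\frac{y-x}{|y-x|}\Big|\le t.
\]
It has $\mathbf P$-measure at least $c$. By \eqref{e:three}, for small $\epsilon$ and large $N$, a part of it of measure at least $c/2$ also satisfies $|\bar x-z|\le t/2$ and $|b|\le w/100$. On that part, \eqref{e:ball} and the identity $y-\bar y=(y-x)+(x-\bar x)+b$ give
\[
 (x-\bar x)\cdot(y-\bar y)\ge\frac t2\cdot\frac w4-4t\cdot\frac w{100}\ge\frac{tw}{16}.
\]
By \eqref{e:cov}, $w\le Ct$. This contradicts $\sigma=o(w)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:good}]
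Only the regularity of $\Gc$ remains to be proved. Let $X\in\Gc_0$. Let $X'\in\Omega^N$ be collision free, with $\sum_{i\notin I}|x_i-x_i'|^2\le r^2L^6$ for a set $I$ of at most two indices. Primes denote objects attached to $X'$. We claim that
\begin{equation}\label{e:prime}
 w'\le C\ell,\qquad\osc\psi'\le C\theta.
\end{equation}

Let $k$ be a Schwartz function and $\ell\le s\le1$. By Lemma~\ref{l:w}, $\widetilde\mu_s\le C$. By Cauchy--Schwarz, the indices outside $I$ with $|x_i-x_i'|\le s$ contribute at most $C_krL^3/(s\sqrt{Ns^d})$ to $|k_s*(\mu'-\mu)|$. There are at most $2+r^2L^6/s^2$ other indices, and each contributes at most $C_k/(Ns^d)$. Using \eqref{e:scales}, $N\ell^d\ge1$ and $d\ge2$, we get $|k_s*(\mu'-\mu)|\le C_k(\ell/s)^2$.

It follows that $\|\dot P_s(u'-u)\|_\infty\le C\ell^2$. Together with Lemma~\ref{l:linear}, this gives
\[
 \|\nabla P_su'\|_\infty\le C\ell,\qquad\|P_su'\|_\infty\le C\theta,\qquad s\ge\ell.
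\]
If $w'\ge\ell/\epsilon_0$, Lemma~\ref{l:static} and \eqref{e:scales} now imply
\[
 \epsilon_0w'\le C\ell+C\Lambda L^2(w')^2.
\]
The last term vanishes if $\rho\equiv1$. Otherwise $\theta\le h$, and \eqref{e:ball} and the triangle inequality for $W_2$ give
\[
 (w')^{d+2}\le CE(X')\le C\bigl(\ell^2+(r^2L^6+1)/N\bigr)\le Ch.
\]
Then $L^2w'\to0$, and the last term can be absorbed. Thus $w'\le C\ell$ in all cases. Applying \eqref{e:osc} with $s=C\ell$ completes the proof of \eqref{e:prime}, and (R1) follows.

For (R2), let $Y\in\Gc$ and $Y'\in\Omega^N$ be collision free and differ in at most two sites. Both satisfy \eqref{e:prime}. The function $\phi_Y(x):=\min_y(\frac12|x-y|^2+\psi_Y(y))$ is a Kantorovich potential for $\mu_Y$, and $\osc\phi_Y\le\osc\psi_Y$. By duality,
\[
 H(Y')-H(Y)\ge N\int\phi_Y\dd(\mu_{Y'}-\mu_Y)\ge-2\osc\psi_Y\ge-C\theta.
\]
Exchange the roles of $Y$ and $Y'$ for the reverse bound. Continuity of $H$ extends the estimate to configurations with collisions.
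\end{proof}

\section{Spectral gaps and convergence to equilibrium}\label{s:4}

We keep the sets $\Gc_0\subset\Gc$ of Proposition~\ref{p:good}.

\begin{lemma}\label{l:agmon}
If $-\Lc f=\lambda f$, $\|f\|=1$ and $\lambda\le1+\theta$, then
\[
 \int_{\Gc^c}\bigl(\Qc[\nabla f]+|\nabla f|^2\bigr)\dd\Pi\le N^{-2}\bigl(1+\|D^2f\|^2\bigr).
\]
\end{lemma}

\begin{proof}
For Lipschitz $a$, testing the eigenvalue equation against $a^2f$ gives
\begin{equation}\label{e:ims}
 \|\nabla(af)\|^2=\frac\lambda\theta\|af\|^2+\|f\nabla a\|^2,\qquad\text{where}\quad\frac\lambda\theta\le\frac2{\sigma^2}.
\end{equation}
Put $\mathfrak d:=\dist(\cdot,\Gc_0)/(rL)$ and $a:=e^{\mathfrak d}-1$. Since $af$ vanishes on $\Gc_0$, inequality \eqref{e:hardy} gives
\[
 \tfrac34\|af\|^2\le CLM^{-2/3}\|af\|^2+CL^{-1}\bigl(\|af\|^2+1\bigr).
\]
Hence $\|e^{\mathfrak d}f\|\le2$. Applying \eqref{e:ims} with $a=e^{\mathfrak d}$ then gives $\|e^{\mathfrak d}\nabla f\|\le C/h$.

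The function $g:=\min\{1,e^{\mathfrak d-L^2}\}|\nabla f|$ equals $|\nabla f|$ outside $\Gc$. It satisfies $\|g\|\le Ce^{-L^2}/h$ and $\|\nabla g\|\le\|D^2f\|+C/h^2$. The lemma follows from $\Qc[\nabla f]\le|\nabla f|^2\tr\Qc$ and \eqref{e:crude}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\textit{Step 1: an excluded eigenvalue.}
Let $f$ be a normalized symmetric eigenfunction with eigenvalue $\lambda\le1+\theta$. Propositions~\ref{p:facet} and~\ref{p:good}, together with \eqref{e:scales}, give $\int_\Gc\Qc[\nabla f]\dd\Pi\le o(\theta)\|D^2f\|^2$. Since $\theta\ge N^{-1}$, Lemma~\ref{l:agmon} and \eqref{e:bochner} yield
\[
 \lambda^2\ge\lambda+\tfrac12\theta^2\|D^2f\|^2-\theta N^{-2}.
\]
Each component of $\nabla_if$ vanishes on two opposite faces of $\Omega$. Hence $\int|\nabla_if|^2\dd x_i\le\int|\nabla_i\nabla_if|^2\dd x_i$. By \eqref{e:transfer} and Lemma~\ref{l:agmon},
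\[
 \lambda/\theta=\|\nabla f\|^2\le C_1\|D^2f\|^2+N^{-2}
\]
for a constant $C_1\ge1$. With $c_0:=1/(4C_1)$, we conclude that
\[
 \lambda^2\ge\lambda+2c_0\theta\lambda-\theta(1+\theta)N^{-2}.
\]
For $\lambda=1+c_0\theta$, this would give $c_0^2\le N^{-2}$. So, for $N\ge N_0(d,K)$, the number $1+c_0\theta$ is not a symmetric eigenvalue for any admissible pair $(\rho,\theta)$.

\medskip\noindent\textit{Step 2: continuity from infinite temperature.}
Fix $N\ge N_0$. By the variational formula, $\ls/\theta$ depends continuously on $H/\theta$ in the uniform norm. For $\rho\equiv1$ and $\theta\to\infty$, it tends to the Neumann gap $\pi^2$ of the cube. Thus $\ls>1+c_0\theta$ for large $\theta$.

Lower $\theta$ to its prescribed value, keeping $\rho\equiv1$. Then deform the density along $1+t(\rho-1)$, $0\le t\le1$. Every pair on this path is admissible with the same $K$, and $H/\theta$ varies continuously. The number $\ls$ is a symmetric eigenvalue, so by Step~1 it cannot cross $1+c_0\theta$. This proves its lower bound.

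\medskip\noindent\textit{Step 3: the labeled lower bound.}
Let $f$ have mean zero, let $\bar f$ be its symmetrization, and put $g:=f-\bar f$. Step~2 gives $\|\bar f\|^2\le C\|\nabla f\|^2$. For $g$ we use random transpositions, as is done for Coulomb gases in \cite{Ros}. Their Poincar\'e inequality \cite{DS}, applied on each permutation orbit in $\Gc$, gives
\[
 \int_\Gc g^2\dd\Pi\le\frac1{2N}\sum_{i<j}\int_\Gc\bigl(g-g\circ(ij)\bigr)^2\dd\Pi.
\]
By Poincar\'e's inequality on $\Omega^2$ and \eqref{e:transfer}, each integral on the right is at most $C(\|\nabla_ig\|^2+\|\nabla_jg\|^2)$. Adding \eqref{e:hardy}, and using $r^2L\le1$, we get $\|g\|^2\le C\|\nabla g\|^2\le C\|\nabla f\|^2$. Thus $\la\ge c\theta$.

\medskip\noindent\textit{Step 4: upper bounds.}
By (R2) and $\Pi(\Gc)\ge3/4$, the law of each site has density at least $c$ on $\Omega$. The test function $x_1\cdot e_1$ therefore gives $\la\le C\theta$.

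For $f:=\sum_i\cos(\pi x_i\cdot e_1)$ we have $\|\nabla f\|^2\ge cN$ and $\|D^2f\|^2\le CN$. The spectral theorem, \eqref{e:bochner} and $\Qc\ge0$ give
\[
 \ls\le\frac{\|\Lc f\|^2}{\theta\|\nabla f\|^2}\le1+C\theta.\qedhere
\]
\end{proof}

The next estimate holds at all temperatures.

\begin{lemma}\label{l:energy}
Under Assumption~\ref{a:1}, $\int E\dd\Pi\le C(h^2+\theta)$ for every $\theta>0$.
\end{lemma}

\begin{proof}
Slice $\Omega$ successively in the $d$ coordinate directions, each time into about $1/h$ pieces whose masses are nearly equal multiples of $1/N$. This gives $N$ boxes of $\nu$-mass $1/N$ and diameter at most $Ch$. The configurations with one site in each box have volume at least $N!(KN)^{-N}\ge e^{-CN}$, and on them $H\le CNh^2$. Hence
\[
 -\log\int_{\Omega^N}e^{-H/\theta}\dd X\le CN(1+h^2/\theta).
\]
The left side is at least $\theta^{-1}\int H\dd\Pi$, because $\Pi$ has nonnegative entropy relative to Lebesgue measure on $\Omega^N$.
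\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
The first two bounds follow from Lemma~\ref{l:energy} and Theorem~\ref{t:main}. For the mixing bounds, compare \eqref{e:sde} on $[0,1]$ with reflected Brownian motion of the same variance and starting point. The Girsanov density has second moment at most $e^{Nd/(2\theta)}$. The Brownian density at time one is at most $(C/\sqrt\theta)^{Nd}$, and the density of $\Pi$ is at least $e^{-Nd/(2\theta)}$.

The law of $X_1$ therefore has a density with respect to $\Pi$ of $L^2$ norm at most $e^{CN/\theta}$. Apply the gap $\la$ to this density, and the gap $\ls$ to its symmetrization.
\end{proof}

\section{Slow relaxation at low temperature}\label{s:5}

A smoothed empirical measure oscillates at scale $h$. We show that a large gap would force both its fluctuations and its mean to vary slowly at that scale.

\begin{proof}[Proof of Theorem~\ref{t:slow}]
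Write $\lambda:=\ls$, $\Omega':=[\frac13,\frac23]^d$ and $\Omega'':=[\frac14,\frac34]^d$. Let $k$ be a smooth even probability density supported in $B_1$. Put $m_X:=k_{\epsilon h}*\mu_X$ and $\bar m:=\int m_X\dd\Pi$. Fix $\epsilon=\epsilon(d)$ so small that the support of $m_X$ always has volume at most $|\Omega'|/2$.

\medskip\noindent\textit{Step 1: oscillation of a sample.}
We have $\|m_X-1\|_{L^1(\Omega')}\ge|\Omega'|/2$. By Lemma~\ref{l:energy}, $W_2(\mu_X,\nu)\le Ch$ with probability at least $1/2$. On this event, for fixed $A$ and large $N$,
\[
 \|k_{Ah}*m_X-1\|_{L^1(\Omega')}\le\|\nabla k_{Ah}\|_{L^1}W_1(\mu_X,\nu)\le C/A.
\]
Also $\|m_X-k_{Ah}*m_X\|_{L^1(\Omega')}\le Ah\|\nabla m_X\|_{L^1(\Omega'')}$. Taking $A$ large gives
\begin{equation}\label{e:s1}
 \int\|\nabla m_X\|_{L^1(\Omega'')}\dd\Pi\ge c/h.
\end{equation}

\medskip\noindent\textit{Step 2: fluctuations.}
Apply the symmetric Poincar\'e inequality to each component of $\nabla m_X(z)$, and integrate in $z$. The total variance is at most $\theta(\lambda N)^{-1}\|D^2k_{\epsilon h}\|_{L^2}^2\le C\theta/(\lambda h^4)$. Thus
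\begin{equation}\label{e:s2}
 \int\|\nabla m_X-\nabla\bar m\|_{L^1(\Omega'')}\dd\Pi\le Ch^{-2}\sqrt{\theta/\lambda}.
\end{equation}

\medskip\noindent\textit{Step 3: the mean.}
Fix a coordinate vector $e_a$. Since $d\ge2$, there is a smooth divergence-free field $v$, compactly supported in the interior of $\Omega$, that equals $e_a$ on $[\frac15,\frac45]^d$. Let $S_t$ be its flow, and put $Z(X):=(v(x_i))_i$ and $Y:=\theta^{-1}Z\cdot\nabla H$.

The flow preserves $\nu$. For collision-free $X$, moving the sites and their cells together gives
\[
 H(S_tx_1,\dots,S_tx_N)\le\frac N2\sum_i\int_{V_i}|S_tx_i-S_ty|^2\dd y,
\]
with equality at $t=0$. Comparing second derivatives at $t=0$ yields $Z\cdot\nabla Y\le CH/\theta$. Since $\dv Z=0$, integration by parts gives $\int Z\cdot\nabla F\dd\Pi=\int FY\dd\Pi$ for bounded $F\in W^{1,1}$. Taking $F=1$ and $F=Y$, and using Lemma~\ref{l:energy}, we obtain
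\[
 \int Y\dd\Pi=0,\qquad\|Y\|^2\le CNh^2/\theta.
\]
Now let $|g|\le1$ be supported in $\Omega''$, and take $F(X):=\int g\,m_X\dd z$. Then $Z\cdot\nabla F=-\int g\,\partial_am_X\dd z$ and $|\nabla F|^2\le C/(Nh^2)$. Hence
\[
 \Big|\int g\,\partial_a\bar m\dd z\Big|\le\|Y\|\sqrt{\Var_\Pi F}\le C\lambda^{-1/2}.
\]
It follows that $\|\nabla\bar m\|_{L^1(\Omega'')}\le C\lambda^{-1/2}$. Combining this with \eqref{e:s1} and \eqref{e:s2} gives
\[
 c/h\le C\lambda^{-1/2}\bigl(\sqrt\theta/h^2+1\bigr),
\]
that is, $\lambda\le C(\theta/h^2+h^2)$.
\end{proof}

\end{document}
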